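# How Many Intervals Does a Scan Procedure Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scan procedure of Chen, Ying and Arias-Castro rejects the P-values in one data-driven interval. We determine how far such procedures, with any number $K$ of intervals, can be from the best multiple testing procedure. The setting is a location mixture with $n$ independent observations, a common shift, and a vanishing proportion $\varepsilon$ of signals, where $n\varepsilon\gg K\log^2 n$. We take the worst case over unimodal noise densities, which may change with $n$, and we control the false discovery proportion asymptotically, in probability. With $K\sim\kappa\log(1/\varepsilon)$, a penalized scan matches the power of every procedure once the odds of its nominal level are multiplied by more than
$$\rho(\kappa)=1+\max_{u\ge0}(1-\kappa u)(e^u-1).$$
No factor below $\rho(\kappa)$ suffices for any procedure that rejects $K$ intervals. With $K=o(\log(1/\varepsilon))$, there are models where all such procedures fail completely, although the signals can be recovered with vanishing error rates. For fixed $K$, when the signals are separated from the noise by a polynomial margin, we find the exact worst-case power, which is a staircase function of the margin.

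## 1 Introduction

The method of Benjamini and Hochberg (1995), or BH, controls the false discovery rate (FDR) by rejecting the smallest P-values. In a two-group model, the best rejection regions are instead level sets of the likelihood ratio (Sun and Cai, 2007), and these need not be half-lines (Cao, Sun and Kosorok, 2013). Chi (2007) proposed a procedure that may reject many intervals of P-values. Chen, Ying and Arias-Castro (2018) proposed the simpler scan procedure, which rejects one interval, and gave conditions under which it improves on BH, with heavy-tailed location models as the main example. Zhao (2019) studied a closely related method, whose oracle version is optimal when the best region happens to be an interval.

This leaves open how much is lost by using one interval, or a few. For unrestricted alternatives everything can be lost, since the likelihood ratio is arbitrary. We study location models with a unimodal noise density, a class that contains the normal and Cauchy examples of Chen et al. The signals then form a single bump, and one might expect one interval to be nearly enough. We show that the number needed in the worst case is logarithmic in the proportion of signals, and we find the exact exchange rate between intervals and false discoveries.

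Intervals have been compared with likelihood ratios in other problems. Arias-Castro and Ying (2019) showed that scan tests attain the detection boundary for sparse power-law mixtures. Compton and Valiant (2025), working on location estimation, showed that one interval nearly preserves the Hellinger distance between translates of a centered mixture of a few symmetric log-concave densities. They also used unimodal step densities, whose likelihood ratio departs from one on scattered sets, as hard instances. Our examples are step densities too. The logarithmic order is suggested by the geometric partitions of Birgé (1987) for monotone densities. To our knowledge, the sharp bounds below are new.

### 1.1 Framework

We test $n$ hypotheses based on statistics $X_1,\dots,X_n$. Independently for each $i$, the null is true with probability $1-\varepsilon$, in which case $X_i\sim F_0$, and otherwise $X_i\sim F_1$. The measures $F_0$ and $F_1$ have densities
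$$f_0(x)=\psi(x),\qquad f_1(x)=\psi(x-\mu),\qquad \mu>0 .$$
We call this a *unimodal location model* when $\psi$ is nondecreasing to the left of some point and nonincreasing to its right. By translation, that point may be taken to be $0$.

A procedure $\mathcal R$ maps the data to a set of rejected indices. It may be randomized and may depend on $(\psi,\mu,\varepsilon)$. Let $V$ and $S$ be its numbers of false and true discoveries, let $R=V+S$, and let $n_1$ be the number of false nulls. Define
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{TDP}=\frac{S}{n_1\vee 1},\qquad \mathrm{FNP}=1-\mathrm{TDP}.$$
The FDR and the false non-discovery rate (FNR) are the expectations of FDP and FNP. For a region $B\subset\mathbb R$, we write $V(B),S(B),R(B)$ for the counts obtained by rejecting $\{i:X_i\in B\}$.

Limits are taken as $n\to\infty$. The quantities $\psi,\mu,\varepsilon$, and the number of intervals $K\ge1$, may all depend on $n$. In asymptotic statements we always assume
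$$\varepsilon\to0,\qquad \frac{n\varepsilon}{K\log^2n}\to\infty. \tag{1}$$
A procedure *has level* $\alpha\in(0,1)$ if $\mathrm{FDP}\le\alpha+o_P(1)$. This implies $\limsup\mathrm{FDR}\le\alpha$. We write
$$\Lambda=\log(1/\varepsilon),\qquad \omega(\alpha)=\frac{\alpha}{1-\alpha}.$$

### 1.2 Scan procedures with several intervals

Let $\mathcal U_K$ be the class of unions of at most $K$ closed intervals, possibly unbounded. A *$K$-interval procedure* rejects $\{i:X_i\in\hat B\}$ for some data-dependent $\hat B\in\mathcal U_K$. The *$K$-scan at nominal level $\alpha$* uses
$$\hat B\in\arg\max\big\{F_0(B):\ B\in\mathcal U_K,\ \ nF_0(B)+\Delta\le\alpha R(B)\big\},\qquad \Delta=K\log^2n, \tag{2}$$
and rejects nothing if no region is feasible. It requires no knowledge of $\mu$ or $\varepsilon$.

The quantity $F_0(B)$ is the total length of $B$ on the P-value scale. Thus $K=1$ with $\Delta$ replaced by $0$ is essentially the procedure of Chen et al. The term $\Delta$ excludes chance clusters of null P-values. Zhao (2019) imposes a minimum length for the same purpose.

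### 1.3 Contribution and contents

Section 2 treats $K$ of order $\Lambda$, where the restriction to $K$ intervals can be paid for by raising the level. We determine the exact price. Section 3 treats smaller $K$, where power can be lost at every level. It also shows that the large-shift comparison with BH stated by Chen et al. does not hold. Section 4 discusses the scope of the results, and Section 5 contains the proofs.

## 2 False discovery rate

For $\kappa>0$, define
$$\rho(\kappa)=1+\max_{0\le u\le1/\kappa}(1-\kappa u)(e^u-1). \tag{3}$$
This function is continuous and decreasing. It satisfies $\rho(\kappa)-1\sim1/(4\kappa)$ as $\kappa\to\infty$ and $\rho(\kappa)\sim\kappa e^{1/\kappa-1}$ as $\kappa\to0$.

Our first result is not asymptotic. It compares an arbitrary rejection region with a union of intervals.

**Theorem 1.** *Consider any unimodal location model. Let $p,\xi\in(0,1)$ and let $k\ge1$ be an integer. For every Borel set $A$ with $F_0(A)\le p$, there is $B\in\mathcal U_{k+8}$ such that*
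$$F_0(B)\le\rho\Big(\frac{k}{\log(1/(\xi p))}\Big)\,p,\qquad F_1(B)\ge(1-\xi)F_1(A)-p .$$

The $K$-scan inherits this guarantee, even against procedures that know the model.

**Theorem 2.** *In every sequence of unimodal location models satisfying (1), the $K$-scan at nominal level $\alpha$ has level $\alpha$. Suppose in addition that $\liminf K/\Lambda\ge\kappa>0$ and*
$$\omega(\alpha)>\rho(\kappa)\,\omega(\alpha_0).$$
*Then, for every procedure $\mathcal R$ that has level $\alpha_0$ in these models,*
$$\mathrm{FNP}(K\text{-scan})\le\mathrm{FNP}(\mathcal R)+o_P(1).$$

The factor $\rho(\kappa)$ cannot be lowered, however the intervals are chosen.

**Theorem 3.** *Let $(\varepsilon,K)$ satisfy (1) and $\limsup K/\Lambda\le\kappa$, where $0<\kappa<\infty$. Suppose that*
$$\omega(\alpha)<\rho(\kappa)\,\omega(\alpha_0).$$
*Then there are $c>0$, a sequence of unimodal location models, and a procedure $\mathcal R$ that has level $\alpha_0$ in these models, such that every $K$-interval procedure of level $\alpha$ satisfies*
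$$\mathrm{FNP}\ge\mathrm{FNP}(\mathcal R)+c-o_P(1).$$

Table 1 gives some values. For example, with $\log(1/\varepsilon)$ intervals, scanning at level $0.13$ asymptotically matches every procedure of level $0.10$. At level $0.12$, no choice of that many intervals has this guarantee.

*Table 1: The price of using $\kappa\log(1/\varepsilon)$ intervals.*

| $\kappa$ | $1/2$ | $1$ | $2$ |
|---|---|---|---|
| $\rho(\kappa)$ | 1.935 | 1.330 | 1.143 |
| critical $\alpha$ when $\alpha_0=0.10$ | 0.177 | 0.129 | 0.113 |

## 3 False non-discovery rate

With fewer than logarithmically many intervals, it can be impossible to improve on rejecting nothing.

**Theorem 4.** *Let $(\varepsilon,K)$ satisfy (1) and $K/\Lambda\to0$. There is a sequence of unimodal location models in which some procedure has $\mathrm{FDR}+\mathrm{FNR}\to0$, while every $K$-interval procedure has*
$$\liminf\,(\mathrm{FDR}+\mathrm{FNR})\ge1 .$$
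*In these models, every $K$-interval procedure of level $\alpha<1$ has $\mathrm{FNR}\to1$.*

*Remark 1.* The condition on $K$ is sharp. Suppose that $\liminf K/\Lambda>0$ and that some procedure has $\mathrm{FDR}+\mathrm{FNR}\to0$. Theorem 2, with $\alpha_0$ small, shows that the $K$-scan at any fixed level has $\mathrm{FNR}\to0$.

A bounded number of intervals does have a guarantee when the signals are stronger. Say that a sequence of models has *margin* $s>0$ if there are Borel sets $A$ with
$$F_1(A)\to1,\qquad F_0(A)\le\varepsilon^{1+s+o(1)}. \tag{4}$$
Rejecting on $A$ then finds almost all the signals, with at most $\varepsilon^{s+o(1)}$ expected false discoveries per expected signal.

**Theorem 5.** *Fix $K\ge1$ and $s>0$, assume (1), and let*
$$q_{K,s}=\min\Big\{1,\ \frac{K}{\lfloor1/s\rfloor+2}\Big\}.$$

*(a) In every sequence of unimodal location models with margin $s$, the $K$-scan at any fixed level has $\mathrm{FNP}\le1-q_{K,s}+o_P(1)$.*

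*(b) There is such a sequence in which every $K$-interval procedure of level $\alpha<1$ has $\mathrm{FNP}\ge1-q_{K,s}-o_P(1)$.*

For one interval, the worst-case power is therefore $1/2$ when $s>1$, then $1/3$ when $1/2<s\le1$, then $1/4$ when $1/3<s\le1/2$, and so on. No margin guarantees that one interval finds more than half of the signals. Two intervals find almost all of them when $s>1$.

*Remark 2.* Threshold procedures have no such guarantee. Take $\mu=1$ and $\psi=(1-w)\mathbf 1_{[0,1)}+we^{-n}\mathbf 1_{[0,e^n)}$, where $w=1/\Lambda$. The set $A=[1,2)$ satisfies (4) for every $s$. However, a half-line $[x,\infty)$ has $F_0$-mass at least $w/2\gg\varepsilon$ if $x\le2$, and $F_1$-mass at most $w$ if $x>2$.

*Remark 3.* For any prescribed $\gamma>0$, the densities in Theorems 3, 4 and 5(b) can be taken smooth and positive, with $\psi(x)\sim|x|^{-\gamma-1}$ as $|x|\to\infty$ for each $n$. See Section 5.4.

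We close this section in the setting of Chen et al., where $\psi,\mu,\varepsilon$ are fixed. Let $\bar\Psi(x)=F_0([x,\infty))$, let $G(t)=\bar\Psi(\bar\Psi^{-1}(t)-\mu)$, and let $\beta=(1/\alpha-1+\varepsilon)/\varepsilon>1$. Define
$$\delta_\diamond=\max\{t:G(t)\ge\beta t\},\qquad \delta=\max\{t-u:\ G(t)-G(u)\ge\beta(t-u)\},$$
with $0\le u\le t\le1$. Under their conditions, BH and the scan have limiting FNR equal to $1-\beta\delta_\diamond$ and $1-\beta\delta$, respectively.

**Proposition 1.** *Let $\psi$ be continuous, positive, symmetric about $0$, and unimodal. If $\mu\ge2\bar\Psi^{-1}(1/(1+\beta))$, then $\delta=\delta_\diamond$ and $G'(\delta_\diamond)\le1$.*

Theorem 6 in the arXiv version of Chen et al. states that $G'(\delta_\diamond)>G'(0)=1$ for power-law noise and all large $\mu$. By Proposition 1, the Cauchy density is a counterexample. The proof given there uses $\delta_\diamond\to0$ as $\mu\to\infty$, whereas $\delta_\diamond\to1/\beta$. Their Cauchy experiment, with $\beta=91$ and $\mu=37$, is not contradicted, but its asymptotic gain over BH is absent for every $\mu\ge59$.

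## 4 Discussion

Theorems 3, 4 and 5(b) are worst-case statements. Their densities are asymmetric and change with $n$, and we do not claim that a fixed density such as the Cauchy requires many intervals. Remark 3 shows only that a tail condition, without uniformity in $n$, gives no protection. The upper bounds use the common shift and do not cover heterogeneous effects.

Theorems 2 and 3 compare procedures that control the FDP in probability. Controlling only its expectation allows additional gains from randomization (Nie and Wu, 2023), which we have not studied. The first conclusion of Theorem 4 is unaffected by this distinction. We leave open the boundary case $\omega(\alpha)=\rho(\kappa)\omega(\alpha_0)$.

## 5 Proofs

### 5.1 Some preliminaries

A *step density* will mean a right-continuous density with finitely many steps that is nondecreasing on $(-\infty,0)$ and nonincreasing on $[0,\infty)$. These are dense in $L^1$ among unimodal densities with mode $0$.

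The first lemma bounds the sum of the heights of the excursions of the log-likelihood ratio above any level.

**Lemma 1.** *Let $\psi$ be a step density and let $d\in(0,1)$. There is a bounded interval $W=[0,\tau)$ with the following properties.*

*(a) $F_1(E)\le F_0(E)+d$ for every Borel set $E$ disjoint from $W$.*

*(b) For each $\lambda>0$, the set $\{x\in W:f_1(x)>\lambda f_0(x)\}$ has finitely many components. Call its first and last components outer, and denote the remaining ones by $C_1,\dots,C_m$. There are $a_j\ge0$ such that*
$$f_1\le\lambda e^{a_j}f_0\ \text{ on }C_j,\qquad \sum_{j=1}^ma_j\le\max\{0,\log(\lambda/d)\}.$$

*Proof.* Let $\tau=\min\{x\ge\mu:f_1(x)\le d/\mu\}$. We have $f_1\le f_0$ on $(-\infty,0)$ and $f_1\ge f_0$ on $[\mu,\infty)$. Hence, for $E$ as in (a),
$$F_1(E)-F_0(E)\le\int_\tau^\infty(f_1-f_0)=\int_{\tau-\mu}^{\tau}\psi\le\mu f_1(\tau)\le d .$$

For (b), finiteness is clear, and we may assume $m\ge1$. Order the components from left to right. Choose points $t_0<\dots<t_m$, one between each pair of consecutive components, so that $f_1(t_j)\le\lambda f_0(t_j)$. The function $f_1-\lambda f_0$ is nondecreasing on $[0,\mu)$ and is positive at some point of $[0,t_0)$. Therefore $t_0\ge\mu$, and both densities are nonincreasing on $[t_0,\infty)$. Also, $f_1(t_m)>d/\mu$ because $\mu\le t_m<\tau$.

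Put $a_j=\log\big(f_1(t_{j-1})/f_1(t_j)\big)$. For $x\in C_j$,
$$f_1(x)\le f_1(t_{j-1})=e^{a_j}f_1(t_j)\le\lambda e^{a_j}f_0(t_j)\le\lambda e^{a_j}f_0(x).$$
The sum of the $a_j$ telescopes to $\log(f_1(t_0)/f_1(t_m))$. We conclude with $f_1(t_0)\le\lambda f_0(t_0)\le\lambda\psi(\mu)\le\lambda/\mu$. ∎

The second lemma replaces a mixture of two regions by one region. It uses the following theorem of Stromquist and Woodall (1985): given $\ell\ge2$ nonatomic Borel probability measures on a circle and $t\in[0,1]$, some union of at most $\ell-1$ arcs has mass $t$ under each of them.

**Lemma 2.** *Let $B_0,B_1\in\mathcal U_K$ be bounded and let $t\in[0,1]$. There is $B\in\mathcal U_{K+6}$ with $F_i(B)=(1-t)F_i(B_0)+tF_i(B_1)$ for $i=0,1$.*

*Proof.* Discard components that are single points. Let $N_i$ be the measure that spreads mass one uniformly over each component of $B_i$. Define the signed measures
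$$\sigma_i(E)=F_i(B_1\cap E)-F_i(B_0\cap E)\quad(i=0,1),\qquad \sigma_2=N_1-N_0 .$$
Take a compact interval $J$ with $B_0\cup B_1$ in its interior, and identify its endpoints. Let $\nu$ be the sum of Lebesgue measure on $J$ and $|\sigma_0|+|\sigma_1|+|\sigma_2|$. Apply the quoted theorem to the normalizations of $\nu,\ \nu+\sigma_0,\ \nu+\sigma_1,\ \nu+\sigma_2$. We obtain a union $E$ of at most three arcs with $\sigma_i(E)=t\sigma_i(J)$ for $i=0,1,2$.

Let $B$ be the closure of $(B_1\cap E)\cup(B_0\setminus E)$. Then $F_i(B)=F_i(B_0)+\sigma_i(E)$, which is the required value. At most six components of $B$ contain an endpoint of an arc. Every other component is either a component of $B_1$ inside $E$ or a component of $B_0$ outside $E$. The number of these is at most
$$N_1(E)+N_0(J\setminus E)=N_0(J)+\sigma_2(E)=(1-t)N_0(J)+tN_1(J)\le K .\qquad∎$$

The next three lemmas connect deterministic regions with procedures. We use throughout that $n_1=(1+o_P(1))n\varepsilon$ and $\Delta=o(n\varepsilon)$, by (1).

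**Lemma 3.** *There is $\eta_n\to0$ such that, with probability tending to one, all $B\in\mathcal U_K$ satisfy*
$$|V(B)-n(1-\varepsilon)F_0(B)|\le\eta_n\big(nF_0(B)+\Delta\big),\qquad |S(B)-n\varepsilon F_1(B)|\le\eta_n\big(n\varepsilon F_1(B)+\Delta\big).$$

*Proof.* Let $(N,\nu)$ be $(V,(1-\varepsilon)F_0)$ or $(S,\varepsilon F_1)$, so that $N(I)$ is binomial with parameters $(n,\nu(I))$. Partition the line into $n$ intervals of equal $\nu$-mass. By Bernstein's inequality and a union bound, with probability tending to one,
$$|N(I)-n\nu(I)|\le C\big(\sqrt{n\nu(I)\log n}+\log n\big)$$
for all unions $I$ of consecutive cells, where $C$ is an absolute constant. Any interval lies between two such unions whose $\nu$-masses differ by at most $2/n$. The bound thus extends to all intervals, with a larger $C$. Its right side is at most $2C(n\nu(I)+\log^2n)/\sqrt{\log n}$. Now sum over the components of $B$. ∎

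**Lemma 4.** *The $K$-scan at nominal level $\alpha$ has level $\alpha$. If there are deterministic $B\in\mathcal U_K$ with*
$$\liminf F_1(B)\ge q>0,\qquad \limsup\frac{F_0(B)}{\varepsilon F_1(B)}<\omega(\alpha),$$
*then it has $\mathrm{TDP}\ge q-o_P(1)$.*

*Proof.* Work on the event of Lemma 3. If $\hat B$ is feasible in (2), then
$$V(\hat B)\le(1+\eta_n)\big(nF_0(\hat B)+\Delta\big)\le(1+\eta_n)\alpha R(\hat B). \tag{5}$$
This proves the first claim.

Fix $w$ strictly between the above limit superior and $\omega(\alpha)$. Enlarge one interval of $B$ continuously toward the whole line. Since $w\varepsilon<1$ eventually, we reach a set $B'\in\mathcal U_K$, containing $B$, with $F_0(B')=w\varepsilon F_1(B')$. Then $nF_0(B')\ge(wq-o(1))n\varepsilon\gg\Delta$, and Lemma 3 gives
$$R(B')=(1+o(1))(1+1/w)\,nF_0(B').$$
As $\alpha(1+1/w)>1$, the set $B'$ is feasible for large $n$, so that $F_0(\hat B)\ge F_0(B')$. By (5) and feasibility,
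$$S(\hat B)\ge(1-\alpha-o(1))R(\hat B)\ge\frac{1-\alpha-o(1)}{\alpha}\,nF_0(\hat B)\ge\Big(\frac{wq}{\omega(\alpha)}-o(1)\Big)n\varepsilon .$$
Finally, let $w$ increase to $\omega(\alpha)$. ∎

The last lemma is a version of the standard optimality argument for local FDR rules (Sun and Cai, 2007).

**Lemma 5.** *Let $\mathcal R$ have level $\alpha_0$, and fix $q\in(0,1)$ and $\eta>0$. Suppose that $\mathbb P(\mathrm{TDP}(\mathcal R)\ge q+\eta)$ is bounded away from zero along a subsequence. Along that subsequence, there are Borel sets $A$ with*
$$F_1(A)=q,\qquad F_0(A)\le(\omega(\alpha_0)+o(1))\,q\varepsilon .$$

*Proof.* Let $\phi=\varepsilon f_1/((1-\varepsilon)f_0+\varepsilon f_1)$, with $0/0=0$, and write $\Phi(I)=\sum_{i\in I}\phi(X_i)$. Given the data and any auxiliary randomization, $S-\Phi(\mathcal R)$ is centered, with variance at most $\sum_{i=1}^n\phi(X_i)$. The latter has mean $n\varepsilon$, so $S=\Phi(\mathcal R)+o_P(n\varepsilon)$.

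Since $F_1$ is nonatomic, we can choose $A$ and $t$ with $F_1(A)=q$, with $\phi\ge t$ on $A$, and with $\phi\le t$ off $A$. Let $I=\{i:X_i\in A\}$. Chebyshev's inequality gives $\Phi(I)=(q+o_P(1))n\varepsilon$. Hence, for some deterministic $\alpha_n\to\alpha_0$, with probability bounded away from zero,
$$\Phi(I)=(q+o(1))n\varepsilon,\qquad \Phi(\mathcal R)>\Phi(I),\qquad \Phi(\mathcal R)\ge(1-\alpha_n)|\mathcal R| .$$
The set $I$ indexes the $|I|$ largest values of $\phi(X_i)$. On this event we therefore have $|\mathcal R|>|I|$, and then $\Phi(I)/|I|\ge\Phi(\mathcal R)/|\mathcal R|\ge1-\alpha_n$. It follows that
$$Y:=|I|-\Phi(I)\le(\omega(\alpha_0)+o(1))\,qn\varepsilon .$$
Now $Y$ is a sum of independent variables in $[0,1]$, with $\mathbb EY=n(1-\varepsilon)F_0(A)$ and variance at most $\mathbb EY$. By Chebyshev's inequality, $\mathbb EY\le(\omega(\alpha_0)+o(1))qn\varepsilon+O(\sqrt{\mathbb EY})$. The claim follows because $n\varepsilon\to\infty$. ∎

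### 5.2 Proof of Theorem 1

The set $\{(F_0(B),F_1(B)):B\in\mathcal U_{k+8}\}$ is compact, as one sees by letting endpoints range over the extended real line. Since $\rho$ is continuous, it suffices to treat step densities. Indeed, we may approximate $\psi$ in $L^1$, increase $p$ by the approximation error, and pass to the limit.

Assume that $q:=F_1(A)>0$, since otherwise $B=\emptyset$ works. Put
$$L=\log\frac1{\xi p},\qquad \kappa=\frac kL,\qquad \rho=\rho(\kappa),\qquad q'=(1-\xi)q-p .$$
Take $W$ from Lemma 1 with $d=\xi q$, so that $F_1(A\cap W)\ge q'$. Let $\mathcal B$ consist of the members of $\mathcal U_{k+2}$ contained in the closure of $W$. We claim that
$$\max_{B\in\mathcal B}\{F_1(B)-\lambda F_0(B)\}\ge q'-\lambda\rho p\qquad\text{for all }\lambda\ge0. \tag{6}$$

For $\lambda=0$, take the closure of $W$. For $\lambda\ge q/p$, take the empty set. For $0<\lambda<q/p$, Lemma 1 gives components $C_1,\dots,C_m$ with $\sum_ja_j\le L$. Define
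$$p_j=F_0(A\cap C_j),\qquad v_j=F_1(A\cap C_j)-\lambda p_j,$$
so that $0\le v_j\le\lambda(e^{a_j}-1)p_j$. Keep the outer components and the $\min(k,m)$ components $C_j$ with the largest $v_j$. Let $B$ be the closure of their union, and let $D$ be the sum of the $v_j$ over the discarded components.

We show that $D\le(\rho-1)\lambda p$. This is trivial if $m\le k$. Otherwise, let $v$ be the $k$-th largest of the $v_j$. For each $j$,
$$\min(v_j,v)\le(\rho-1)\lambda p_j+\kappa a_jv. \tag{7}$$
This is clear if $\kappa a_j\ge1$. If $\kappa a_j<1$, the minimum is at most the convex combination $(1-\kappa a_j)v_j+\kappa a_jv$, and (7) follows from (3). Summing (7) over $j$ gives
$$kv+D\le(\rho-1)\lambda p+\kappa Lv=(\rho-1)\lambda p+kv,$$
as required. Since $f_1-\lambda f_0$ is positive on the components and nonpositive elsewhere in $W$,
$$F_1(B)-\lambda F_0(B)\ge F_1(A\cap W)-\lambda F_0(A\cap W)-D\ge q'-\lambda\rho p .$$
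This proves (6).

Let $\mathcal C$ be the convex hull of the compact set $\{(F_0(B),F_1(B)):B\in\mathcal B\}$. It must meet the quadrant $\{(x,y):x\le\rho p,\ y\ge q'\}$. Otherwise, strict separation would give $a,b\ge0$ with $\max_{\mathcal C}(by-ax)<bq'-a\rho p$. As $(0,0)\in\mathcal C$, we would have $b>0$, contradicting (6) at $\lambda=a/b$.

Moving upward, we find a boundary point of $\mathcal C$ in the quadrant. In the plane, such a point is a convex combination of two points of the generating set. Lemma 2 realizes it by a member of $\mathcal U_{k+8}$. ∎

### 5.3 Proof of Theorem 2

The claim about the level is in Lemma 4. Suppose that the comparison fails. Then, for some $\eta>0$, the event $\mathrm{TDP}(\mathcal R)\ge\mathrm{TDP}(K\text{-scan})+3\eta$ has probability bounded away from zero along a subsequence. There are finitely many multiples of $\eta$ in $(0,1)$. So for one of them, say $q$, the event
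$$\mathrm{TDP}(\mathcal R)\ge q+\eta,\qquad \mathrm{TDP}(K\text{-scan})\le q-\eta \tag{8}$$
has probability bounded away from zero along a further subsequence.

Lemma 5 gives sets $A$ with $F_1(A)=q$ and $F_0(A)\le p$, where $p\sim\omega(\alpha_0)q\varepsilon$. Apply Theorem 1 with $k=K-8$ and $\xi=1/\Lambda$. Since $\log(1/(\xi p))\sim\Lambda$, we obtain $B\in\mathcal U_K$ with
$$F_1(B)\ge q-o(1),\qquad F_0(B)\le\big(\rho(\kappa)\omega(\alpha_0)+o(1)\big)q\varepsilon .$$
By Lemma 4, $\mathrm{TDP}(K\text{-scan})\ge q-o_P(1)$ along this subsequence, contradicting (8). ∎

### 5.4 A family of least favorable densities

Take an integer $M\ge2$ and numbers $r>1$, $\lambda>1$, $\theta\in(0,1)$ such that $r^{M-2}\le\lambda$. Partition $[0,1)$ into consecutive half-open intervals $J_1,\dots,J_M$ with $|J_{j+1}|=r|J_j|$. Let $f=1/(M|J_j|)$ on $J_j$. Thus $f$ integrates to one and drops by the factor $r$ at each step.

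For $j\ge2$, let $T_j$ be the leftmost fraction $1-\theta$ of $J_j$, and let $H_j=J_j\setminus T_j$. Let $H_1=J_1$. Define $g=f/\lambda$ on each $T_j$ and $g=f/(\lambda r)$ on each $H_j$. Extend $f$ and $g$ by zero outside $[0,1)$, and set
$$\mu=1,\qquad \psi(x)=\frac{f(x)+g(x-1)}{Z},\qquad Z=1+\int g\in[1,1+1/\lambda].$$
The function $g$ takes the same value on $H_j$ and $T_{j+1}$, so it is nonincreasing on $[0,1)$. Also, $g(0)=r^{M-2}f(1-)/\lambda\le f(1-)$. Hence $\psi$ is unimodal.

Call the sets $1+H_j$ *peaks* and the sets $1+T_j$ *gaps*. They alternate and partition $[1,2)$. The likelihood ratio is $\lambda r$ on the peaks and $\lambda$ on the gaps. Under $F_1$, the first peak has mass $1/(MZ)$, every other peak has mass $\theta/(MZ)$, and every gap has mass $(1-\theta)/(MZ)$. The $F_1$-mass outside $[1,2)$ is at most $1/\lambda$. The union $A$ of the peaks satisfies
$$F_1(A)=\frac{\theta M+1-\theta}{MZ},\qquad F_0(A)=\frac{F_1(A)}{\lambda r}. \tag{9}$$

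For $B\in\mathcal U_K$, let $z=F_1(B\cap[1,2))$, and let $x$ be the $F_1$-mass of the part of $B$ in the gaps. Then
$$F_1(B)\le z+1/\lambda,\qquad z+(r-1)x\le\lambda rF_0(B),\qquad x\le\lambda F_0(B). \tag{10}$$
If $B$ contains exactly $N$ whole gaps, it meets at most $K+N$ peaks. Thus $x\ge N(1-\theta)/(MZ)$ and $z-x\le(\theta(K+N)+1-\theta)/(MZ)$. Eliminating $N$ yields
$$z\le\frac{\theta K+1-\theta}{M}+\frac{x}{1-\theta}. \tag{11}$$

We also justify Remark 3 here. Convolve $\psi$ with a narrow Gaussian density. The result is unimodal, since convolution with a log-concave density preserves unimodality (Ibragimov, 1956). Then mix in, with a small weight, a Student density with $\gamma$ degrees of freedom centered at a mode. Choose its scale so that the tail constant of the mixture is one. The total $L^1$ change can be made at most $e^{-n}$. The joint law of the data and the truth values then changes by at most $ne^{-n}$ in total variation. This preserves all the asymptotic conclusions below, and it preserves (4) because $\varepsilon\ge1/n$ eventually.

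### 5.5 Proof of Theorem 3

Let $h\in(0,1/\kappa)$ attain the maximum in (3). Put $r=e^h$ and $b=\max\{1,\omega(\alpha)/\omega(\alpha_0)\}$. Since $b<\rho(\kappa)$, we have $(b-1)/(r-1)<1-\kappa h$. We may therefore fix $\theta>0$ so small that
$$D:=1-\frac{b-1}{(r-1)(1-\theta)}>\kappa h .$$
Use the model of Section 5.4 with
$$\lambda=\frac{1}{r\,\omega(\alpha_0)\,\varepsilon},\qquad M=\Big\lfloor\frac{\log\lambda}{h}\Big\rfloor .$$
Then $M\to\infty$ and $\limsup K/M\le\kappa h$.

Let $\mathcal R$ reject on $A$. By (9), $F_1(A)\to\theta$ and $F_0(A)=\omega(\alpha_0)\varepsilon F_1(A)$. The counts $V(A)$ and $S(A)$ are binomial with diverging means. Hence $\mathrm{FDP}(\mathcal R)\to\alpha_0$ and $\mathrm{TDP}(\mathcal R)\to\theta$ in probability.

Now let $\hat B$ be the region of a $K$-interval procedure of level $\alpha$, and define $x,z$ from $\hat B$. We have $V\le\omega(\alpha)S+o_P(n\varepsilon)$, so Lemma 3 gives
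$$F_0(\hat B)/\varepsilon\le\omega(\alpha)F_1(\hat B)+o_P(1).$$
By (10), this implies $z+(r-1)x\le bz+o_P(1)$, that is, $x\le(b-1)z/(r-1)+o_P(1)$. Substituting in (11), we get $Dz\le\theta\kappa h+o_P(1)$. By Lemma 3 and (10) again,
$$\mathrm{TDP}\le z+o_P(1)\le\theta\kappa h/D+o_P(1).$$
The theorem follows with $c=\theta(1-\kappa h/D)>0$. ∎

### 5.6 Proof of Theorem 4

We first record a consequence of (10) and (11). Since $\theta K+1-\theta\le K$, every $B\in\mathcal U_K$ satisfies
$$F_1(B)\le\frac KM+\frac{\lambda F_0(B)}{1-\theta}+\frac1\lambda .$$
Fix $\eta\in(0,1)$ and consider any $K$-interval procedure. On the event $\mathrm{FDP}\le1-\eta$, we have $V\le n_1/\eta$. By Lemma 3, this implies $F_0(\hat B)\le2\varepsilon/\eta$, outside an event of vanishing probability. Hence, whenever
$$\lambda\to\infty,\qquad \frac{\lambda\varepsilon}{1-\theta}\to0, \tag{12}$$
every $K$-interval procedure satisfies
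$$\mathrm{TDP}\cdot\mathbf 1\{\mathrm{FDP}\le1-\eta\}\le K/M+o_P(1). \tag{13}$$

Now put $h=\sqrt{\Lambda/K}$, so that $h\to\infty$ and $h\le\sqrt\Lambda$. Choose
$$r=e^h,\qquad \lambda=\frac1{\varepsilon\sqrt r},\qquad \theta=1-r^{-1/4},\qquad M=\Big\lfloor\frac{\log\lambda}h\Big\rfloor\sim\sqrt{K\Lambda}.$$
By (9), $F_1(A)\to1$ and $F_0(A)\le\varepsilon/\sqrt r=o(\varepsilon)$. Rejecting on $A$ therefore gives $\mathrm{FDR}+\mathrm{FNR}\to0$.

On the other hand, (12) holds and $K/M\to0$. By (13), every $K$-interval procedure has $\mathrm{FDP}+\mathrm{FNP}\ge1-\eta-o_P(1)$. Take expectations and let $\eta\downarrow0$. For a procedure of level $\alpha$, use (13) with $\eta<1-\alpha$ to get $\mathrm{FNR}\to1$. ∎

### 5.7 Proof of Theorem 5

Write $M=\lfloor1/s\rfloor+2$.

(a) We construct $B\in\mathcal U_K$ with $F_1(B)\ge q_{K,s}-o(1)$ and $F_0(B)=o(\varepsilon)$, which suffices by Lemma 4. An $L^1$ change in $\psi$ of size $\varepsilon^{2+s}$ affects neither these properties nor (4). We may thus assume that $\psi$ is a step density.

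Fix $\eta\in(0,s/2)$ so small that $(1+2\eta)/(s-2\eta)<\lfloor1/s\rfloor+1$. Apply Lemma 1 with $d=\varepsilon^\eta$ and $\lambda=\varepsilon^{-1-\eta}$, so that $\sum_ja_j\le(1+2\eta)\Lambda$. Call a component *tall* if it is outer or has $a_j\ge(s-2\eta)\Lambda$. There are at most $M$ tall components. Let $U$ be their union.

On $W\setminus U$, we have $f_1\le\varepsilon^{-1-s+\eta}f_0$. For $A$ as in (4), Lemma 1(a) then gives
$$F_1(A\setminus U)\le\varepsilon^{-1-s+\eta}F_0(A)+F_0(A)+d\to0 .$$
Hence $F_1(U)\to1$. Let $B$ be the closure of the union of the $K$ tall components of largest $F_1$-mass, or of all of them if there are fewer. Then $F_1(B)\ge q_{K,s}-o(1)$ and $F_0(B)\le1/\lambda=o(\varepsilon)$.

(b) Use the model of Section 5.4 with this $M$ and with
$$\lambda=\frac1{\varepsilon\Lambda},\qquad r=\lambda^s,\qquad \theta=1-\Lambda^{-1/2}.$$
The requirement $r^{M-2}\le\lambda$ holds because $s\lfloor1/s\rfloor\le1$. By (9), $F_1(A)\to1$ and $F_0(A)\le(\varepsilon\Lambda)^{1+s}$, so the models have margin $s$. Condition (12) holds, and (13) with $\eta<1-\alpha$ gives the result. ∎

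### 5.8 Proof of Proposition 1

Let $t_0=\bar\Psi(\mu/2)\le1/(1+\beta)$. We have $G'(t)=\psi(x-\mu)/\psi(x)$ at $x=\bar\Psi^{-1}(t)$. By symmetry and unimodality, $G'\ge1$ on $(0,t_0]$ and $G'\le1$ on $[t_0,1)$. Also, $G(t_0)=1-t_0\ge\beta t_0$. Hence $t_0\le\delta_\diamond\le\delta\le1/\beta$, and in particular $G'(\delta_\diamond)\le1$.

Let $[u,u+\delta]$ attain the maximum defining $\delta$. Since $\beta>1$, we must have $u<t_0$, so that $G(u)\ge u$. Since $\delta\ge t_0$, we also have $G(u+\delta)-G(\delta)\le u$. Therefore
$$G(\delta)\ge G(u+\delta)-u\ge G(u+\delta)-G(u)\ge\beta\delta,$$
which gives $\delta\le\delta_\diamond$. ∎
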